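# Learning under Average Constraints on Unbounded State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning in a Markov decision process with countably many states, where the agent maximizes its average reward subject to $M$ average cost constraints. The costs may be unbounded, as queue lengths are, and one constraint bounds the mean distance from the initial state. The dynamics depend on finitely many unknown distributions, and there are no resets. We assume that the constraints are feasible and that each state can be reached from its neighbors in bounded expected time. We require neither strict feasibility, nor mixing, nor a known stabilizing policy.

For Lipschitz costs we determine the optimal growth rate of the sample-path regret vector. Up to logarithms it is $T^{(1+\alpha)/(2+\alpha)}$, where $\alpha\in[0,1]$ measures the cost barriers between the initial state and distant states. The rate is $T^{2/3}$ in general and $\sqrt T$ for monotone costs. As a consequence, communicating queueing networks with infinite buffers and feasible delay constraints can be learned with $\tilde O(\sqrt T)$ reward and cost regrets against the exact constrained optimum.

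## I. Introduction

In reinforcement learning (RL), an agent controls a Markov process whose transition law it does not know. At time $t$ it observes a state $s_t$, chooses an action $a_t$ and collects a reward $r(s_t,a_t)$. Often each step also consumes resources, and their long-run consumption must stay within given budgets. The resulting model is a constrained Markov decision process (CMDP) [2].

Singh, Gupta and Shroff [1] proposed to judge a learner in this setting by its *regret vector*. It has one component for the shortfall in reward and one for the overrun of each budget. They bounded its expectation by $\tilde O(T^{2/3})$ for finite unichain MDPs, and asked which regret vectors are achievable when the MDP is only communicating.

Their motivating example is a wireless transmitter that minimizes power while keeping its average queue length below a threshold. Here, as in most network control problems, the natural state space is infinite and the constrained cost is unbounded. An idle transmitter makes the queue unstable, so there is no uniform mixing, and the learner does not know which policies are stable. Imposing a large finite buffer does not help, because the general finite-state bounds grow with the buffer size. This paper solves the learning problem in its infinite-state form.

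## II. Previous Works and Our Contributions

*RL with average constraints*: Building on optimistic methods for unconstrained MDPs [3], Chen, Jain and Luo [4] obtained $\tilde O(\sqrt T)$ bounds for finite ergodic CMDPs and, with an inefficient algorithm, for finite weakly communicating ones. Yu, Bae and Lee [7] recently attained this rate efficiently. They assume strict feasibility and the existence of an optimal stationary policy, and their bounds grow with the number of states and with the bias spans of that policy. Linear CMDPs with bounded costs and bias spans are treated in [5], [6]. Cheung [8] identified the difficulty of alternating between recurrent classes under a global objective.

*RL for queues and unbounded state spaces*: Adler and Subramanian [9] prove $\tilde O(\sqrt T)$ Bayesian regret without constraints, assuming that the optimal policy of each candidate model stabilizes every other one. Liu, Xie and Modiano [10] use a known stabilizing policy, and Shah, Xie and Xu [11] aim at stability. Regret bounds for particular queues appear in [12], [13]. Lyapunov optimization [14] trades reward against backlog, but does not in general attain the best reward for a prescribed backlog.

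We know of no earlier regret bound for general countable-state CMDPs with unbounded costs. Our contributions are the following.

1. With high probability, our algorithm keeps all $M+1$ regrets below $\tilde O(T^{(1+\alpha)/(2+\alpha)})$ (Theorem 1). The benchmark is the best feasible history-dependent policy. The bound does not involve the number of states, a mixing time, a bias span or a feasibility margin.
2. Under strict feasibility, any chosen cost regrets can be made nonpositive without changing the order of the reward regret (Theorem 2).
3. The exponent is optimal for every $\alpha$, even if the dynamics are known (Theorem 3). For $\alpha=0$, the dependence on the number of unknown distributions is also optimal (Theorem 4).
4. Queueing networks have $\alpha=0$. For them it suffices that the network is communicating and the budgets are feasible (Corollary 1).

The proof uses several existing ideas: a local diameter similar to that of [15], analytic centers [16], the simultaneous splitting of measures [17], [18], the blowing-up principle [19] in an online form related to [20], and the vanishing discount method [21].

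### A. Failure of truncation

Suppose that the mean queue length must be at most $B$, and that we run a finite-state algorithm on queue lengths up to $b$. A feasible policy can spend a fraction of about $B/b$ of its time above $b$, so truncation may lose reward of order $BT/b$. The truncated cost has range $b$, so a bound for bounded costs gives at best $b\sqrt T$. The sum is at least of order $T^{3/4}$, even if the number of states is ignored.

We avoid this loss by constructing a nearly optimal plan that leaves part of each budget unspent. The unspent part is largest for those costs in which control errors are most expensive, and it pays for these errors.

## III. Preliminaries

The state space $\mathcal S$ is the vertex set of a known connected graph in which every vertex has finitely many neighbors. The process starts at a state $o$. We write $\operatorname{dist}$ for the graph distance and $|s|=\operatorname{dist}(o,s)$. The action set $\mathcal A$ is finite.

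**Definition 1 (Dynamics).** There are $K$ independent *sources*. Source $k$ produces i.i.d. symbols from an unknown distribution $\theta_k$ on $\{1,\dots,L\}$. Action $a$ in state $s$ draws one symbol from each source in a known set $\kappa(s,a)$. The agent observes these symbols $\omega$ and moves to $f(s,a,\omega)$. The map $f$ is known, and its value is always $s$ or a neighbor of $s$. We denote the resulting kernel by $P$.

In a network, the sources are the arrival streams and the channels. A finite MDP is the case of a complete graph with one source for each state-action pair.

**Definition 2 (Local diameter).** The local diameter is at most $\tau$ if, for all neighbors $s,s'$, some policy reaches $s'$ from $s$ in expected time at most $\tau$. The agent does not know these policies.

**Definition 3 (Costs).** The reward $r$ and the costs $c_1,\dots,c_M$ are known. Put $c_0=1-r$. The costs are *Lipschitz* if, for $0\le i\le M$,
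$$\phi_i(s)\le c_i(s,a)\le\phi_i(s)+1,$$
where $\phi_i\ge0$ is known, vanishes at $o$, and changes by at most one across an edge. They have *barrier exponent* $\alpha\in[0,1]$ if every state $s$ is joined to $o$ by a shortest path on which $\phi_i\le\phi_i(s)+|s|^\alpha$ for all $i$.

Lipschitz costs always have barrier exponent $1$, since $\phi_i(s)\le|s|$. Costs in $[0,1]$ and monotone holding costs have exponent $0$.

### A. Notation

We write $Pg(s,a)=\sum_{s'}P(s'|s,a)g(s')$, and $\mu(g)$ for the integral of $g$ under $\mu$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. We put
$$m=M+1,\qquad \Lambda=K(L+M),\qquad \beta=\frac{1+\alpha}{2+\alpha}.$$

### B. Constrained MDPs

A policy may be randomized and history-dependent. It is *feasible* if
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t=1}^n c_i(s_t,a_t)\le c_i^{ub},\qquad 1\le i\le M.$$
Let $r^\star$ be the supremum of $\limsup_n\frac1n\mathbb E\sum_{t\le n}r(s_t,a_t)$ over feasible policies. Put $c_0^{ub}=1-r^\star$, a number unknown to the agent.

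Let $\mathcal M$ be the convex set of *occupation measures*. These are the probability measures $\mu$ on $\mathcal S\times\mathcal A$ with $\mu(|s|)<\infty$ and
$$\sum_a\mu(s,a)=\sum_{s',a'}\mu(s',a')P(s|s',a')\quad\text{for all }s.\tag{1}$$
Each $\mu\in\mathcal M$ is the marginal law of a stationary trajectory, obtained by choosing actions with probabilities proportional to $\mu(s,\cdot)$.

### C. The Regret Vector

As in [1], the regrets are
$$\Delta^{(i)}(T)=\sum_{t=1}^Tc_i(s_t,a_t)-Tc_i^{ub},\qquad 0\le i\le M.$$
Thus $\Delta^{(0)}(T)=Tr^\star-\sum_tr(s_t,a_t)$ is the reward regret.

## IV. Script-CMDP: A Learning Algorithm for Unbounded CMDPs

The algorithm works in episodes. In each one it commits to a set of acceptable state-action sequences, called scripts, and then carries one of them out. When a random transition leaves it in the wrong state, it travels to the state it needs. Every script leaves enough of each budget unspent to pay for this travel.

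*Parameters*: Let $\tau$ be an integer bound on the local diameter, let $B\ge\max\{1,c_M^{ub}\}$, and let $\delta\in(0,1)$. Set
$$\iota=\lceil C_0\log(2KLm\tau T/\delta)\rceil,\quad \gamma=(L+m)\iota,\quad H=3\tau^2,\quad \ell=64\tau^2\iota,\quad \bar n=\lceil T/K\rceil,$$
$$R=\iota\left[\tau^{5/2}(B\bar n/\gamma)^\beta+\tau^5\gamma^2\right],\qquad G=11\gamma R\,\ell^2/\tau^2.\tag{2}$$
Here $C_0$ is a sufficiently large absolute constant. The constants $C$ in the proofs do not depend on it.

*Estimates*: Let $N_k$ be the number of symbols drawn so far from source $k$. Let $\hat P$ be the kernel built from the empirical distributions $\hat\theta_k$, which are arbitrary when $N_k=0$. The uncertainty of a state-action pair is
$$u(s,a)=\min\Big\{1,\sum_{k\in\kappa(s,a)}\frac{\gamma}{N_k+1}\Big\}.$$

*Prices*: A *weight vector* is a positive vector $w=(w_0,\dots,w_M)$ with $\sum_iw_i\le1$. It is *dyadic* if its entries are powers of two. The price of a state is
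$$q_w(s)=H+\sum_iw_i\phi_i(s).$$
Give the edge $\{s,s'\}$ the length $\min\{q_w(s),q_w(s')\}$. Let $\operatorname{dist}_w$ be the resulting metric, and put $D_w(s)=\operatorname{dist}_w(o,s)$. A transition from $s$ covers at most $q_w(s)$ in this metric. Moreover,
$$\begin{gathered}H+w_M|s|\le q_w(s)\le H+|s|,\qquad q_w(s)^2\le H^2+3D_w(s),\\ H|s|\le D_w(s)\le|s|\,q_w(s)+|s|^{1+\alpha}.\end{gathered}\tag{3}$$
The first bound uses $\phi_M(s)=|s|$ from Assumption 1 below. The bound on $q_w^2$ holds because $q_w^2$ changes across an edge by at most three times the edge's length. The last bound uses the path in Definition 3.

*Scripts*: At the start of an episode, freeze $\hat P$ and $u$. Let $n_{\max}$ be the smaller of $\bar n$ and $T$ minus the total length of all earlier scripts. Consider a triple $(n,w,z)$ with $1\le n\le n_{\max}$, $w$ dyadic, and $z\in[0,B+2]$ a multiple of $1/T$. Put $z_0=z$ and $z_i=c_i^{ub}$ for $i\ge1$. A *script* for this triple is a sequence $(x_t,a_t)_{t=1}^n$ of state-action pairs such that
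$$D_w(x_t)\le R\ \text{ for all }t,\qquad \sum_tq_w(x_t)^2\le\gamma R^2,\tag{4}$$
$$\sum_tu(x_t,a_t)\le3\gamma,\qquad\text{and}\quad\sum_tu(x_t,a_t)\ge\gamma\ \text{ if }n<n_{\max},\tag{5}$$
$$\sum_tc_i(x_t,a_t)+\frac{G}{w_i}\le nz_i+9mG,\qquad 0\le i\le M.\tag{6}$$
Consecutive states of a script need not be neighbors. The term $G/w_i$ is the reserve for travel.

There are finitely many scripts. For a prefix $\sigma$ of a script and a state $y$, put $V(\sigma,y)=D_w(y)$ if $\sigma$ has length $n$. Otherwise put
$$V(\sigma,y)=\min_{(x,a)}\Big\{\operatorname{dist}_w(y,x)+\sum_{y'}\hat P(y'|x,a)\,V\big(\sigma(x,a),y'\big)\Big\},\tag{7}$$
where the minimum is over pairs for which the extension $\sigma(x,a)$ is again a prefix. Thus $V$ is the least estimated travel needed to complete a script and return to $o$. A triple is *admissible* if it has a script and $V(\emptyset,o)\le6\gamma R$.

*Travel*: The agent follows a path by making one *attempt* for each edge $(s,s')$. Using its current $\hat P$ and $u$, it finds a function $U\ge0$ on the ball of radius $\ell$ about $s$ that vanishes at $s'$, changes by at most $\tau$ across each edge, and satisfies
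$$\min_a\big\{\hat PU(y,a)-2\tau\sqrt{u(y,a)}\big\}\le U(y)-\tfrac34\tag{8}$$
for all $y\ne s'$ with $\operatorname{dist}(s,y)<\ell$. It plays the minimizing actions until it reaches $s'$ or has used $\ell$ steps. If it has not reached $s'$, the attempt *fails*. The edge is then replaced by a path with the fewest edges from the current state to $s'$.

> **Algorithm 1: Script-CMDP.** Repeat the following episode, stopping at time $T$.
>
> 1. Freeze the estimates and choose an admissible triple $(n,w,z)$ with the smallest $z$. Set $\sigma=\emptyset$.
> 2. Do the following $n$ times. At the current state $y$, take a minimizer $(x,a)$ in (7). Travel to $x$ along a $\operatorname{dist}_w$-shortest path, play $a$, and append $(x,a)$ to $\sigma$.
> 3. Travel to $o$ along a $\operatorname{dist}_w$-shortest path.
>
> If a required triple or function $U$ does not exist, play arbitrarily from then on.

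**Assumption 1.**

1. The local diameter is at most $\tau$.
2. The costs are Lipschitz with barrier exponent $\alpha$, and $c_M(s,a)=\phi_M(s)=|s|$.
3. A feasible policy exists.

The last cost expresses a bound on the mean backlog. If the other constraints already imply such a bound, it can be appended without changing the problem.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Script-CMDP satisfies*
$$\max_{0\le i\le M}\Delta^{(i)}(T)\ \le\ \Gamma:=CM\iota^7\left[\tau^{9/2}\Lambda^{1-\beta}(BT)^\beta+\tau^7\Lambda^3\right].$$
*In particular, for $\alpha=0$ the leading term is $\tilde O\big(M\tau^{9/2}\sqrt{BK(L+M)T}\big)$.*

Since $c_i(s_t,a_t)\le t$, the choice $\delta=T^{-2}$ also bounds the expected regrets by $\Gamma+1$.

## V. Proof of Theorem 1

We first control the estimates and the travel routine. We then show that some triple with $z\le c_0^{ub}+1/T$ is always admissible, which is the main step.

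Call an estimate *accurate* if $\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_{TV}\le\sqrt{u(s,a)}$ for all $(s,a)$. Let $\mathcal G_1$ be the event that all estimates up to time $T$ are accurate.

**Lemma 1.** $\mathbb P(\mathcal G_1)\ge1-\delta/3$.

*Proof.* After $N$ samples, $\mathbb P(\mathrm{KL}(\hat\theta_k\|\theta_k)>y)\le(N+1)^Le^{-Ny}$ [22, Theorem 11.2.1]. Take $y=\gamma/(N+1)$ and a union bound over $k$ and $1\le N\le T$. The total probability is at most $KT(T+1)^Le^{-\gamma/2}\le\delta/3$. Divergences add over independent sources, so Pinsker's inequality gives the claim. If a source in $\kappa(s,a)$ has not been sampled, then $u(s,a)=1$ and there is nothing to prove. ∎

**Lemma 2.** *Let $0<x\le\gamma$. Consider disjoint time intervals in $[1,T]$, on each of which $\sum_tu(s_t,a_t)\ge x$, with $u$ frozen at the start of the interval. There are at most $2\gamma K\log(T+1)/x$ such intervals.*

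*Proof.* If source $k$ is drawn $n_k$ times in such an interval, then $\sum_kn_k/(N_k+1)\ge x/\gamma$. Hence $\sum_k\log(N_k+1)$ increases by at least $\log(1+x/\gamma)\ge x/(2\gamma)$. This sum never exceeds $K\log(T+1)$. ∎

**Lemma 3.** *On $\mathcal G_1$, every attempt has a function $U$ as required. There is an event $\mathcal G_2$ of probability at least $1-\delta/3$ such that at most $K\gamma$ attempts fail on $\mathcal G_1\cap\mathcal G_2$.*

*Proof.* Let $U^\star(y)$ be the least expected time to reach $s'$ from $y$. It changes by at most $\tau$ across an edge, and $\min_aPU^\star(y,a)=U^\star(y)-1$ for $y\ne s'$. On $\mathcal G_1$ it therefore satisfies (8).

During an attempt, the martingale differences $U(s_{t+1})-PU(s_t,a_t)$ have conditional range at most $2\tau$. By the Azuma–Hoeffding inequality, their sum exceeds $\tau\sqrt{2\ell\iota}=\ell/\sqrt{32}$ with probability at most $e^{-\iota}$. Let $\mathcal G_2$ be the event that this happens in none of the at most $T$ attempts.

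On $\mathcal G_1\cap\mathcal G_2$, the final value of $U$ in a failed attempt is at most
$$\tau-\frac{3\ell}4+\frac{\ell}{\sqrt{32}}+4\tau\sum_t\sqrt{u(s_t,a_t)}\ \le\ -\frac\ell2+4\tau\Big(\ell\sum_tu(s_t,a_t)\Big)^{1/2}.$$
As $U\ge0$, we get $\sum_tu(s_t,a_t)\ge\ell/(64\tau^2)=\iota$. Now apply Lemma 2. ∎

Fix a triple and a sequence $(x_t,a_t,y_t)_{t\ge1}$, and put $y_0=o$. Let $\sigma_t$ consist of the first $t$ pairs $(x_j,a_j)$. If $\sigma_t$ is a prefix of a script, define
$$\xi_t=V(\sigma_t,y_t)-\sum_{y}\hat P(y|x_t,a_t)V(\sigma_t,y).$$
Otherwise let $\xi_t=0$. Telescoping (7) shows that, whenever $\sigma_j$ is a prefix,
$$V(\emptyset,o)+\sum_{t\le j}\xi_t\ \le\ \sum_{t\le j}\operatorname{dist}_w(y_{t-1},x_t)+V(\sigma_j,y_j).\tag{9}$$
Equality holds if each $(x_t,a_t)$ is a minimizer in (7).

**Lemma 4.** *Suppose that the frozen estimate is accurate and that each $y_t$ has conditional law $P(\cdot|x_t,a_t)$ given everything before it. The sequence may end at a stopping time. With probability at least $1-2e^{-\gamma}$, we have $|\sum_{t\le j}\xi_t|\le5\gamma R$ for all $j$.*

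*Proof.* By its definition, $V(\sigma,\cdot)$ is 1-Lipschitz for $\operatorname{dist}_w$. Its values at the successors of $x_t$ thus lie in an interval of length $2q_w(x_t)$. All sums below run over the $t$ for which $\sigma_t$ is a prefix.

By accuracy, (4) and (5), the absolute conditional means of the $\xi_t$ sum to at most
$$2\sum_tq_w(x_t)\sqrt{u(x_t,a_t)}\le2\sqrt3\,\gamma R.$$
Let $\zeta_t$ be $\xi_t$ minus its conditional mean. By Hoeffding's lemma, for either sign,
$$\exp\Big(\pm\frac1R\sum_{t\le j}\zeta_t-\frac1{2R^2}\sum_{t\le j}q_w(x_t)^2\Big)$$
is a supermartingale. The maximal inequality and (4) give $\max_j|\sum_{t\le j}\zeta_t|\le\frac32\gamma R$ with the stated probability. Finally, $2\sqrt3+\frac32<5$. ∎

The next lemma produces a nearly optimal occupation measure with the required reserves. The idea is that the analytic center of the relaxed constraints is optimal for weights inversely proportional to its slacks. Optimality then forces the corresponding prices to have light tails.

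**Lemma 5.** *For every $u:\mathcal S\times\mathcal A\to[0,1]$ and $1\le n_{\max}\le\bar n$, there are an integer $1\le n\le n_{\max}$, a dyadic weight vector $w$ and a measure $\mu\in\mathcal M$ such that*

*(a) $n\mu(c_i)+G/w_i\le nc_i^{ub}+8mG$ for $0\le i\le M$;*

*(b) $n\mu(u)\le2\gamma+1$, and $n\mu(u)\ge2\gamma$ if $n<n_{\max}$;*

*(c) $\mu(D_w>R)\le C\tau e^{-\iota}$ and $n\mu(q_w^2)\le\gamma R^2/20$.*

*Proof.* *Analytic centers.* For $1\le j\le n_{\max}$, put $\rho_j=4G/j$. Let $\mu_j$ maximize
$$\sum_{i=0}^M\log\big(c_i^{ub}+m\rho_j-\mu(c_i)\big)$$
over the $\mu\in\mathcal M$ for which all arguments are positive. By Lemma 7 in Appendix A, this set contains a measure $\mu^\star$ with $\mu^\star(c_i)\le c_i^{ub}$ for all $i$, and the maximum is attained. Define the slacks and weights
$$\varepsilon_{ij}=c_i^{ub}+m\rho_j-\mu_j(c_i),\qquad w_i^j=\rho_j/\varepsilon_{ij}.$$
Differentiating in the direction of any $\mu'\in\mathcal M$ gives
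$$\sum_i\frac{\mu'(c_i)-\mu_j(c_i)}{\varepsilon_{ij}}\ge0.\tag{10}$$
For $\mu'=\mu^\star$ the numerators are at most $\varepsilon_{ij}-m\rho_j$, so $\sum_iw_i^j\le1$. Thus $w^j$ is a weight vector, and by (10) the measure $\mu_j$ minimizes $\mu(\sum_iw^j_ic_i)$ over $\mathcal M$. The definitions also give
$$\mu_j(c_i)+\frac{\rho_j}{w_i^j}=c_i^{ub}+m\rho_j,\qquad \frac1{w_M^j}\le m+\frac{B\bar n}{G},\qquad j\mu_j(|s|)\le B\bar n+4mG.\tag{11}$$

*Choice of $n$ and $\mu$.* If $j\mu_j(u)<2\gamma$ for all $j\le n_{\max}$, take $n=n_{\max}$ and $\mu=\mu_n$. Otherwise let $n$ be the first index with $n\mu_n(u)\ge2\gamma$. Then $n\ge2\gamma$ and $n\mu_{n-1}(u)<2\gamma+1$. Some convex combination $\mu$ of $\mu_{n-1}$ and $\mu_n$ therefore has $n\mu(u)\in[2\gamma,2\gamma+1]$. In both cases (b) holds.

*Choice of $w$.* In the second case the two weight vectors are comparable. Put $v_i=\varepsilon_{in}/\varepsilon_{i,n-1}$ and note that
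$$\mu_n(c_i)-\mu_{n-1}(c_i)=\varepsilon_{i,n-1}-\varepsilon_{in}-\frac{m\rho_n}{n-1}.$$
Apply (10) at each of the two centers, with $\mu'$ equal to the other. This yields $\sum_iv_i\le m$ and $\sum_iv_i^{-1}\le m+m/(n-1)$. Hence
$$\sum_i(v_i+v_i^{-1}-2)\le \frac m{n-1}\le\frac16 .$$
Each term is nonnegative, so $v_i\in[2/3,3/2]$ and $w_i^n/w_i^{n-1}\in[1/2,2]$.

In either case, let $w_i$ be the largest power of two that does not exceed $w_i^j$ for any index $j$ used in $\mu$. For these $j$ we have $w_i^j/4\le w_i\le w_i^j$ and $4G\le n\rho_j\le8G$. Now (a) follows from the identity in (11).

*Tails.* Since $q_w\le q_{w^j}$ and $D_w\le D_{w^j}$, it suffices to prove (c) for the pairs $(\mu_j,w^j)$. Put $\chi=B\bar n/\gamma$. From (2), $G\ge\gamma R$ and $\beta\ge1/2$, we have
$$\tau^5(m^2+\iota^2)\le\frac{2R}\iota,\qquad \tau^5\Big(\frac{B\bar n}G\Big)^{1+\alpha}\le\tau^5\Big(\frac\chi R\Big)^{1+\alpha}\le\frac R\iota,$$
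$$\tau^5B\bar n=\gamma\tau^5\chi\le\frac{\gamma R^2}\iota,\qquad \tau^3mG\le\frac{C\gamma R^2}\iota.$$
Apply Lemma 9 of Appendix B together with (11). The first line shows that the threshold in Lemma 9(a) is at most $CR/\iota$. The second line and $n\le2j$ show that $n\mu_j(q_{w^j}^2)\le C\gamma R^2/\iota$. For large $C_0$ this proves (c). ∎

A stationary trajectory of $\mu$ may mix slowly or not at all, so it need not be a script. We show that a script can be cut from a long sample in a few pieces. There are so few ways to cut that Lemma 4 holds for all of them at once. The advantage of hindsight is therefore small, and a causal agent can do almost as well.

We use the Hobby–Rice theorem [17]. Given $\nu$ integrable functions on an interval, one can cut the interval at no more than $\nu$ points and divide the pieces into two classes, each carrying half of every integral.

**Lemma 6.** *If the estimate frozen at the start of an episode is accurate, then some triple with $z\le c_0^{ub}+1/T$ is admissible.*

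*Proof.* Take $n,w,\mu$ from Lemma 5, and let $z$ be $c_0^{ub}$ rounded up to a multiple of $1/T$. This value is allowed because $0\le c_0^{ub}\le B+1$. Put $\nu=m+3$, and let $W$ be a power of two between $10(m+1)n^2$ and $20(m+1)n^2$.

*A long sample.* For the purpose of the proof, generate $W$ independent stationary trajectories of $\mu$, each with $n$ transitions. List their transitions consecutively as $(x_t,a_t,y_t)$, $1\le t\le Wn$. Then $y_t=x_{t+1}$ except at the end of a trajectory. Each of the following events fails with probability at most $1/10$.

1. All $x_t$ and $y_t$ satisfy $D_w\le R$. This follows from Lemma 5(c) and a union bound, since $Wn\le20(m+1)T^3$.
2. $W^{-1}\sum_tq_w(x_t)^2\le\gamma R^2/2$. This is Markov's inequality.
3. $|W^{-1}\sum_tu(x_t,a_t)-n\mu(u)|\le1$, and for every $i$,
$$W^{-1}\sum_tc_i(x_t,a_t)\mathbf 1\{D_w(x_t)\le R\}\le n\mu(c_i)+R.$$
This is Chebyshev's inequality over the $W$ trajectories, using $c_i\le1+R/H\le R$ on $\{D_w\le R\}$.
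4. The conclusion of Lemma 4 holds for every subsequence of length $n$ made of at most $\nu$ runs of consecutive indices. Each fixed subsequence satisfies the hypothesis of that lemma. There are at most $(Wn+1)^{2\nu}$ of them, and $\gamma\ge m\iota$.

Fix an outcome in which all four events hold.

*Cutting out a script.* Regard the $\nu$ sequences $1,c_0,\dots,c_M,q_w^2,u$ as step functions on $[0,Wn]$. Given a union of at most $\nu$ intervals, lay them end to end and apply the Hobby–Rice theorem. This produces at most $2\nu$ pieces, so one class has at most $\nu$ pieces and carries half of every integral. After $\log_2W$ repetitions we have at most $\nu$ intervals that carry exactly $1/W$ of every integral. In particular their total length is $n$.

Keep all unit cells that these intervals cover completely. Add enough of the at most $2\nu$ partly covered cells to have exactly $n$. The resulting index set $I$ consists of at most $\nu$ runs. Each sum over $I$ differs from the corresponding integral by at most $2\nu$ times the largest term. Therefore
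$$\sum_Iq_w^2\le\tfrac12\gamma R^2+2\nu(H^2+3R),\qquad \Big|\sum_Iu-n\mu(u)\Big|\le2\nu+1,$$
$$\sum_Ic_i\le n\mu(c_i)+(2\nu+1)R.$$
We have $\gamma\ge20\nu$, $H^2\le R$ and $G\ge\gamma R$. By Lemma 5(a) and (b), the subsequence indexed by $I$ satisfies (4)–(6), so it is a script.

*Bounding the travel.* Each run meets at most two trajectories, so this script consists of at most $2\nu$ unbroken stretches of trajectory. With $j=n$, the right side of (9) thus has at most $2\nu+1$ nonzero terms, each at most $2R$. Event 4 gives
$$V(\emptyset,o)\le(4\nu+2)R+5\gamma R\le6\gamma R.$$
The left side does not depend on the auxiliary sample, so the triple is admissible. ∎

*Proof of Theorem 1.* If $T<K$, the regrets are at most $T^2\le\Lambda^2$. Assume $T\ge K$, so that $\bar n\le2T/K$.

Apply Lemma 4 to the scripted steps of each episode that starts with an accurate estimate, with $y_t$ the state reached by the $t$-th scripted step. Let $\mathcal G_3$ be the event that its conclusion holds in all these episodes. Then $\mathbb P(\mathcal G_3)\ge1-2Te^{-\gamma}\ge1-\delta/3$. We work on $\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$. By Lemma 6, every episode has $z\le c_0^{ub}+1/T$.

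*Number of episodes.* By (5) and Lemma 2, at most $2K\log(T+1)$ completed episodes have $n<n_{\max}$. At most $K+1$ episodes have $n=n_{\max}$, and at most one is incomplete. So there are at most $K\iota$ episodes.

*Planned travel.* Call an edge *planned* if it lies on a path chosen in step 2 or 3 of the algorithm. Equality holds in (9), and the next path to be chosen has length at most $V(\sigma_j,y_j)$. Hence the planned edges of an episode, complete or not, have total length at most $11\gamma R$.

Consider a planned edge $(s,s')$ of length $e\ge H$. We have $w_i(\phi_i(s)-1)\le e-H$. The $i$-th cost of its attempt is therefore at most
$$\ell\,(\phi_i(s)+\ell)\le\frac{\ell(e+\ell)}{w_i}\le\frac{\ell^2e}{\tau^2w_i}.$$
The planned attempts of an episode thus cost at most $G/w_i$, which is exactly the reserve in (6).

Costs are nonnegative, so a prefix costs no more than a script that extends it. The scripted steps and planned attempts of an episode together cost at most $nz_i+9mG$. The script lengths sum to at most $T$, so over all episodes this amounts to at most
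$$Tc_i^{ub}+1+9mGK\iota.$$

*Unplanned travel.* By Lemma 3 there are at most $K\gamma$ failures. Each adds at most $\ell+1$ edges, all within graph distance $\ell+1$ of an earlier target.

By (3) and (4), the endpoints of planned paths have $D_w\le2R$. All their vertices thus have $D_w\le4R$, and so $|s|\le4R/H$. Every visited state therefore satisfies $|s|\le4R/H+(K\gamma+1)(\ell+1)$. The unplanned attempts cost at most
$$CK\gamma\ell^2\big(R/\tau^2+K\gamma\ell\big)\le C\big(KG+K^2\gamma^2\ell^3\big).$$

Altogether $\Delta^{(i)}(T)\le C(\iota mKG+K^2\gamma^2\ell^3)$. Substituting (2) and $K\gamma\le2\Lambda\iota$ gives the theorem. ∎

## VI. Learning with Prescribed Cost Regrets

As in [1], strict feasibility lets the agent move regret from the costs to the reward.

**Assumption 2.** For some $\eta>0$, the budgets $c_i^{ub}-\eta$, $1\le i\le M$, are feasible.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and choose $d_1,\dots,d_M\in[0,\eta]$. Run Script-CMDP with budgets $c_i^{ub}-d_i$ and the same $B$. With probability at least $1-\delta$, its regrets in the original problem satisfy*
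$$\Delta^{(0)}(T)\le\Gamma+\frac{B+1}{\eta}\,T\max_id_i,\qquad \Delta^{(i)}(T)\le\Gamma-d_iT\quad(1\le i\le M).$$

*Proof.* Put $p=\max_id_i/\eta$. With probability $p$ follow a policy from Assumption 2, and otherwise follow a nearly optimal feasible policy. This mixture meets the reduced budgets. The first policy has lower limiting average reward at least $-B$, and $r^\star\le1$. So reducing the budgets lowers the optimal reward by at most $p(B+1)$. Apply Theorem 1 to the reduced problem. ∎

Once $\Gamma\le\eta T$, the choice $d_i=\Gamma/T$ meets every budget at time $T$ with high probability. The reward regret is then at most $\Gamma(1+(B+1)/\eta)$.

## VII. Achievable Regret Vectors

We first show that the factor $(BT)^\beta$ in Theorem 1 cannot be improved. The reason is that a constrained optimum may spend a small fraction of its time in a distant region that is expensive to enter.

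**Theorem 3.** *Let $\alpha\in[0,1]$, $B\ge1$ and $T\ge B^2$. There is a deterministic CMDP satisfying Assumption 1, with $\tau=1$ and $M=2$, in which every sequence of actions has*
$$\max\{\Delta^{(0)}(T),\Delta^{(1)}(T)\}\ge\tfrac14(BT)^\beta.$$

*Proof.* Let $b=\lceil(BT)^{1/(2+\alpha)}\rceil$, so that $b\ge B$. The states form the path $0,1,\dots,2b$ with $o=0$, and the agent may stay or move to a neighbor. Put
$$r=\mathbf 1\{s=2b\},\qquad c_1=\min\{s,\,2b-s,\,b^\alpha\},\qquad c_2=s,$$
with budgets $c_1^{ub}=0$ and $c_2^{ub}=B$. The cost $c_1$ is nondecreasing up to $b$ and never exceeds $b^\alpha$, so the costs have barrier exponent $\alpha$.

Alternating between the two ends with slowly growing sojourns, a policy can spend a fraction $B/(2b)$ of its time at $2b$ and a vanishing fraction in between. Hence $r^\star\ge B/(2b)$.

An agent that does not visit $2b$ by time $T$ has $\Delta^{(0)}\ge BT/(2b)\ge(BT)^\beta/4$. An agent that does visit it passes through at least $b$ states with $c_1\ge b^\alpha/2$. It therefore has $\Delta^{(1)}\ge b^{1+\alpha}/2\ge(BT)^\beta/2$. ∎

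By Theorems 1 and 3, the minimax exponent of the high-probability regret vector is exactly $\beta$. The next result shows that the factor $\sqrt K$ and a power of $\tau$ are necessary already for one queue.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge2$, $\tau\ge C$ and $T\ge CK\tau^2$. For every learning algorithm there is a single-queue CMDP satisfying Assumption 1, with $\alpha=0$, $M=1$, $L=2$ and $B\le\tau$, in which*
$$\mathbb E\,\Delta^{(1)}(T)\ge c\,\tau^2\sqrt{KT}.$$

*Proof.* One packet arrives in each slot. The agent idles or uses one of $K$ channels, and a successful transmission delivers up to two packets. The queue length $s$ thus moves to $(s-1)^+$ on a success and to $s+1$ otherwise. The reward is zero.

Put $\epsilon=\frac1{16}\sqrt{K/T}$ and $a=\frac1{2\tau}+\epsilon\le\frac1\tau$. In instance $j$, channel $j$ succeeds with probability $\frac12+a$ and the others with probability $\frac12+\frac1{2\tau}$. The local diameter is at most $\tau$. Always using channel $j$ gives a geometric stationary law with ratio $\frac{1-2a}{1+2a}$. We take its mean $B=\frac{1-2a}{4a}$ as the budget, which is then feasible.

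Let $Y_n(s)$ be the expected total backlog over $n$ slots from $s$ when only channel $j$ is used. Under this policy, $s(s+1)/(4a)$ has drift $B-s$, and the queue started at $0$ is dominated by its stationary law. So $Y_T(0)\ge TB-O(\tau^3)$. Since $Y_n$ is nondecreasing, telescoping gives
$$\mathbb E_j\Delta^{(1)}(T)\ge\epsilon\sum_t\mathbb E_j\Big[\mathbf 1\{a_t\ne j\}\big(Y_{T-t}(s_t+1)-Y_{T-t}(s_t)\big)\Big]-O(\tau^3).\tag{12}$$
We use three facts.

First, coupled queues started at $s+1$ and $s$ differ by one until the longer one empties. If $s\ge\tau/100$, Kolmogorov's inequality shows that this takes more than $n_0=\lfloor10^{-5}\tau^2\rfloor$ slots with probability at least $1/2$. Hence $Y_n(s+1)-Y_n(s)\ge n_0/2$ for such $s$ and all $n\ge n_0$.

Second, the agent's queue dominates the queue that always uses channel $j$. The latter couples with a stationary copy in expected time at most $\tau^2$, and the stationary law gives $\{s<\tau/100\}$ probability at most $0.08$. Hence $\mathbb P_j(s_t<\tau/100)\le1/8$ for $t\ge30\tau^2$.

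Third, we use the usual change of measure [23]. When all channels succeed with probability $\frac12+\frac1{2\tau}$, some channel $j$ is used at most $T/K$ times in expectation. The divergence between that experiment and instance $j$ is at most $8\epsilon^2T/K$, so their total variation distance is at most $1/8$. In instance $j$, channel $j$ is therefore used at most $5T/8$ times in expectation.

In expectation, at least $T/4-O(\tau^2)$ slots thus contribute at least $\epsilon n_0/2$ each to (12). For large $C$ their total dominates the term $O(\tau^3)$. ∎

## VIII. Application to Queueing Networks

Consider a network of $d$ queues with infinite buffers, driven by sources as in Definition 1. Its state is $(x,e)$, where $x\in\mathbb Z_+^d$ is the backlog and $e$ lies in a finite set of modes, such as channel states or server configurations. It starts empty, and each backlog changes by at most $J$ in a slot. Each $c_i$ is the sum of a bounded term, such as power, and a linear function of $x$ with nonnegative coefficients.

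We say that *packets can be ignored* if the following holds for every state $(x,e)$, action $a$ and $v\in\mathbb Z_+^d$: some action at $(x+v,e)$ produces the transition law of $a$ at $(x,e)$, shifted by $v$. This expresses the controller's freedom to leave waiting packets unserved.

The network is *communicating* if every state can be reached from every other in finite expected time under some policy. It suffices that one stationary policy makes the chain irreducible and positive recurrent.

**Corollary 1.** *Consider a communicating network in which packets can be ignored. Suppose that the budgets are feasible and that every queue has a positive coefficient in some constrained cost. Run Script-CMDP with $\alpha=0$, $\tau=\lceil\log T\rceil$ and $\delta=T^{-2}$, which requires no information about the sources' distributions. Then all regrets are $O(\sqrt T\log^{12}T)$, both with probability at least $1-T^{-2}$ and in expectation. The implied constant depends on the network and the budgets.*

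*Proof.* Call distinct states neighbors when $\|x-x'\|_\infty\le J$. After shifting and rescaling, the costs are Lipschitz. Reducing every backlog by $J$ at each step, stopping at zero, gives a shortest path to $o$ on which no holding cost increases. So $\alpha=0$. The budgets give a known bound on the mean of $|s|$ under every feasible policy, and we append this redundant constraint.

Every pair of neighbors is a shift, by the coordinatewise minimum of $x$ and $x'$, of a pair with backlogs in $[0,J]^d$. There are finitely many such pairs. Since packets can be ignored, a policy connecting a pair also connects its shifts in the same expected time. The local diameter is therefore finite, and Theorem 1 applies as soon as $\log T$ exceeds it. ∎

Theorem 1 also covers the wireless link simulated in [1], with its buffer limit removed. A neighboring queue length is reached by idling until the queue is at least that long and then transmitting.

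**Remark 1 (Large networks).** The local diameter can be exponential in $d$. Suppose, however, that there is one mode and that the controller may spend a slot discarding packets and inserting dummy ones, so as to move to any neighbor. Add the constraint that such slots have frequency zero. Then $\tau=1$. All regrets, and the number of such slots, are $\tilde O(M\sqrt{B\Lambda T}+M\Lambda^3)$. For a given $B$, this does not depend on how close the load is to capacity.

**Remark 2 (Computation).** For a fixed network, the algorithm can be run in time $T^{O(d+M)}$. Round the summands in (4)–(6) up to multiples of $1/T$. This changes each sum by at most one, which the estimates in Lemma 6 and the count of episodes absorb. Then $V$ depends on a prefix only through its length and $m+2$ running sums, so (7) is a dynamic program of the stated size.

To find $U$, start from zero. Whenever (8) fails at $y$, raise $U(y)$ by $1/4$ and pass to the least $\tau$-Lipschitz majorant. On $\mathcal G_1$ this preserves $U\le U^\star\le\tau(\ell+1)$, so at most $4\tau(\ell+1)$ raises per state are needed, and the search can be abandoned beyond that. Exponential dependence on the network size is to be expected, since optimal control of queueing networks is intractable even with known parameters [24].

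## IX. Conclusions and Future Work

On unbounded state spaces, the optimal exponent of the regret vector is determined by the cost barriers and ranges from $1/2$ to $2/3$. Queueing networks lie at the lower end. For them, communication and feasibility suffice to learn the exact constrained optimum at rate $\sqrt T$.

We have not determined the best dependence on $\tau$, $L$ and $M$. In particular, the powers of $\tau$ in Theorems 1 and 4 differ. The polynomial dependence on $\tau$ also requires the agent to know a bound on it. Corollary 1 removes this requirement only at the price of a constant that may be exponential in $\tau$. Costs of superlinear growth are another natural next case.

## Appendix A: Compactness of Occupation Measures

The following argument is standard; see [2].

**Lemma 7.** *Let $\mu_j$ be probability measures on $\mathcal S\times\mathcal A$ with $\limsup_j\mu_j(|s|)<\infty$, for which the error in each equation (1) tends to zero. Then a subsequence converges pointwise to some $\mu\in\mathcal M$, and along it $\mu(g)\le\liminf_j\mu_j(g)$ for every $g\ge0$. In particular, under Assumption 1 some $\mu^\star\in\mathcal M$ satisfies $\mu^\star(c_i)\le c_i^{ub}$ for $0\le i\le M$.*

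*Proof.* Balls are finite, so the sequence is tight. Each equation (1) has finitely many terms and passes to the limit. The inequality is Fatou's lemma.

For the last claim, apply this to the expected empirical measures of a feasible policy, along times at which its average reward approaches its upper limit. Then apply it again to the measures so obtained from feasible policies whose rewards tend to $r^\star$. ∎

## Appendix B: Tails of Optimal Occupation Measures

Fix a weight vector $w$ and write $q=q_w$, $D=D_w$ and $c_w=\sum_iw_ic_i$. Then $q-H\le c_w\le q-H+1$. Throughout this appendix, $\mu$ minimizes $\mu(c_w)$ over $\mathcal M$. By (3),
$$D_0:=\max\{D(s):q(s)\le6H\}\le55H^2w_M^{-1-\alpha}.\tag{13}$$

**Lemma 8.** *We have $\mu(q)\le\frac32H$. There is a function $h\ge-\tau D_0$ with $h(o)=0$ that is $\tau$-Lipschitz for $\operatorname{dist}_w$ and satisfies*
$$Ph(s,a)-h(s)\le\tfrac32H-q(s)\quad\text{whenever }\mu(s,a)>0.$$

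*Proof.* *Cost of crossing an edge.* Fix a target $s'$, and let $U^\star\ge\operatorname{dist}(\cdot,s')$ be the least expected hitting time. Consider a stationary policy that attains it and acts arbitrarily at $s'$. Under this policy,
$$\mathbb E\big[U^\star(s_{t+1})^2-U^\star(s_t)^2\mid s_t\big]\le\tau^2-2U^\star(s_t).\tag{14}$$
Start at a neighbor $s$ of $s'$, and let $e$ be the length of the edge between them. Summing (14) until $s'$ is hit shows that the expected sum of $U^\star(s_t)$ is at most $(\tau^2+\tau^3)/2\le\tau^3$. Also $c_w(y,a)\le e-H+2+U^\star(y)$ for all $y,a$. The expected cost of reaching $s'$ is therefore at most $\tau(e-H+2+\tau^2)\le\tau e$.

*Discounted problems.* Let $h_\lambda$ be the optimal cost for $c_w$ with discount factor $\lambda<1$. It is finite and nonnegative. By the previous paragraph it is $\tau$-Lipschitz for $\operatorname{dist}_w$.

Now use (14) with both start and target equal to $o$. It gives $\sum_{t\le n}\mathbb E|s_t|\le n\tau^2/2$ for all $n$, and hence
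$$(1-\lambda)h_\lambda(o)\le1+\tau^2/2\le H/2.$$
Since $h_\lambda(s)\ge w_M|s|$, the function $h_\lambda$ attains its minimum at some state $s_\lambda$. The Bellman equation there gives $q(s_\lambda)-H\le(1-\lambda)h_\lambda(s_\lambda)\le H/2$. So $D(s_\lambda)\le D_0$, and $h_\lambda-h_\lambda(o)\ge-\tau D_0$.

*The limit.* Along a sequence $\lambda\uparrow1$, we have $h_\lambda-h_\lambda(o)\to h$ pointwise and $(1-\lambda)h_\lambda(o)\to g\le H/2$. Each state has finitely many successors, so the Bellman equations yield
$$c_w+Ph-h-g\ge0.\tag{15}$$
The normalized discounted occupation measures of optimal policies started at $o$ have $c_w$-mean $(1-\lambda)h_\lambda(o)$. By Lemma 7 they have a limit in $\mathcal M$ of cost at most $g$. Therefore $\mu(c_w)\le g$, and $\mu(q)\le H+g\le\frac32H$.

Under $\mu$, consecutive states $s,s'$ have the same law, and $|h(s')-h(s)|\le\tau q(s)$ is integrable. Truncating $h$ and using dominated convergence gives $\mu(Ph-h)=0$. So the left side of (15) has nonpositive mean, and it vanishes on the support of $\mu$. There $Ph-h=g-c_w\le\frac32H-q$. ∎

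**Lemma 9.** *There is an absolute constant $C$ such that, for every integer $\iota\ge2$,*

*(a) $\mu\big(D>C\tau^5(w_M^{-1-\alpha}+\iota^2)\big)\le C\tau e^{-\iota}$;*

*(b) $\mu(q^2)\le C\big(\tau^5+\tau^3\mu(|s|)\big)$.*

*Proof.* Put $F_\pm=h\pm D/2$, so that $|F_\pm|\le2\tau D$. Let $Z$ be the increment of either function in a transition from a pair $(s,a)$ in the support of $\mu$. By Lemma 8,
$$|Z|\le2\tau q(s),\qquad \mathbb E[Z\mid s,a]\le\tfrac32H-\tfrac12q(s).\tag{16}$$

(a) Let $F=F_++\tau D_0\ge D/2$ and $\Psi=F^{\iota+1}/(\iota+1)$. Let $X=C_1\tau^5(w_M^{-1-\alpha}+\iota^2)$, where $C_1$ is a large absolute constant. By (3), $q^2\le7\max\{F,X\}$. Consequently $|Z|\le\max\{F,X\}/\iota$.

Suppose that $F(s)>X$. Then $q(s)>6H$, since otherwise (13) would give $F(s)\le3\tau D_0\le X$. Taylor's formula and (16) yield
$$P\Psi-\Psi\le-\tfrac14qF^\iota+2e\,\iota\tau^2q^2F^{\iota-1}\le-\tfrac18qF^\iota,$$
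where the last step uses $q\le\sqrt{7F}$ and $\sqrt F\ge\sqrt{C_1}\,\tau^2\iota$. If instead $F(s)\le X$, the mean value theorem gives $P\Psi-\Psi\le2e\tau qX^\iota$.

For any $b$, the drift of the bounded function $\min\{\Psi,b\}$ has mean zero under $\mu$. This drift is at most $P\Psi-\Psi$ where $\Psi\le b$, and at most zero elsewhere. Letting $b\to\infty$, we obtain
$$\mu\big(qF^\iota\mathbf 1\{F>X\}\big)\le16e\tau X^\iota\mu(q)\le24e\tau HX^\iota.$$
Since $q\ge H$, Markov's inequality gives $\mu(D>2eX)\le\mu(F>eX)\le24e\tau e^{-\iota}$. The same bound shows that $\mu(D^2)<\infty$, so all expectations below are finite.

(b) The function $\psi(y)=\frac23y\sqrt{|y|}$ has derivative $\sqrt{|y|}$, and hence
$$\psi(y+Z)-\psi(y)\le\sqrt{|y|}\,Z+|Z|^{3/2}.$$
The drift of $\psi(F_\pm)$ has mean zero under $\mu$. With (16), this gives
$$\mu\big(q\sqrt{|F_\pm|}\big)\le3H\mu\big(\sqrt{|F_\pm|}\big)+2(2\tau)^{3/2}\mu(q^{3/2}).$$
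Add the two inequalities. Since $F_+-F_-=D$, we have $\sqrt{|F_+|}+\sqrt{|F_-|}\ge\sqrt D$, and so
$$\mu(q\sqrt D)\le C\tau^{5/2}\mu(\sqrt D)+C\tau^{3/2}\mu(q^{3/2}).$$
By (3), $q\le H+\sqrt{3D}$ and $\sqrt D\le H+2|s|$. By the Cauchy–Schwarz inequality, $\mu(q^{3/2})\le(\frac32H\,\mu(q^2))^{1/2}$. Therefore
$$\mu(q^2)\le C\tau^{5/2}\Big(\tau^2+\mu(|s|)+\sqrt{\mu(q^2)}\Big).$$
Solving this quadratic inequality in $\sqrt{\mu(q^2)}$ proves (b). ∎
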